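\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{1ex}{1ex}\par\medskip}
\newcommand{\Cc}{C_{\rm con}}
\newcommand{\Cr}{C_{\rm ran}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\dd}{{\rm d}}

\begin{document}
\title{Constant versus random output rate in an exhaustive L\'evy storage process: sharp bounds on the steady-state cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an exhaustive storage process which is fed by a subordinator with a positive and finite variance. The output is switched on at a stopping time and runs until the storage is empty. Its rate is selected at that stopping time and cannot exceed a given maximum. There are linear holding costs, setup costs and capacity costs. We ask how much is lost when the same rate has to be used in all cycles. Suppose that the capacity cost per unit of processed work does not increase with the rate. It is shown that if the stopping time is optimized along with the rate, then the best constant rate costs at most $(1+\sqrt{65})/8\approx1.133$ times as much as the best random rate. If the output is switched on when the workload exceeds a prescribed level, then the factor is $5/4$. Neither number can be lowered, and in both cases we find the best factor for every value $\ell$ of the ratio between the mean input rate and the maximal output rate. For arbitrary nonnegative capacity costs the best factor in both cases is $(1+\ell^{-1/2})/2$. When the capacity cost per unit of time is proportional to the rate, $5/4$ is also the best load-independent factor for $N$-policies and for $T$-policies, whereas with exponential vacations of mean $T$ the ratio of the costs grows like $T^{1/4}$.
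\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} 60K25, 90B22, 60G51.

\section{Introduction}
Extending the model of \cite{kella1998}, Jacobovic and Kella \cite{jk2019} study a storage system whose input is a subordinator and whose output alternates between off and on periods. An off period starts when the system empties and is ended by a stopping time. The operator then selects an output rate and is committed to it until the system is empty again. For a given stopping time, \cite{jk2019} finds the rate which minimizes the steady-state sum of holding, setup and capacity costs. It is a nondecreasing function of the workload which the operator finds.

This paper is about the value of that solution. The natural competitor is an operator who sets one rate, once and for all. We ask how much more such an operator may have to pay. There are two versions of this question:
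\begin{enumerate}
\item The stopping time is imposed. For instance, a server must start as soon as a customer arrives, or a gate opens when the content of a reservoir passes a mark. Only the rate is optimized.
\item Each of the two operators also decides when to switch on. The first one may use any stopping time and any rate which depends on the past. The second one may use any stopping time and a constant rate.
\end{enumerate}

Let $\ell\in(0,1)$ be the mean input rate divided by the maximal output rate. Assume that the input has a positive and finite variance and that the holding cost is linear. For $j=0,1,2$, let $\theta_j=\theta_j(\ell)$ be the solution in $(1,\infty)$ of
\begin{equation}\label{eq: theta}
\ell(2\theta-1)^2+4\left(\theta-\theta^{1-j}\right)=1\,.
\end{equation}
It exists and is unique because the left side increases from $\ell$ to infinity on $[1,\infty)$. Suppose that the capacity cost per unit of work is nonincreasing in the rate (in \cite{jk2019} it is constant). We show that the supremum of the ratio between the costs of the two operators is $\theta_2$ in the second version. In the first version it is $\theta_1$, provided that the stopping time is a first passage time of the workload. If all nonnegative capacity costs are allowed, then both suprema become $\theta_0$. Some values are:
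\begin{center}
\begin{tabular}{c|ccccc}
$\ell$ & $\downarrow0$ & $0.25$ & $0.5$ & $0.75$ & $0.9$\\ \hline
$\theta_2$ & $(1+\sqrt{65})/8$ & $1.0855$ & $1.0505$ & $1.0228$ & $1.0086$\\
$\theta_1$ & $5/4$ & $1.1458$ & $1.0811$ & $1.0352$ & $1.0131$\\
$\theta_0$ & $\infty$ & $1.5$ & $1.2071$ & $1.0774$ & $1.0270$
\end{tabular}
\end{center}
Thus, with the costs of \cite{jk2019}, a random rate saves less than $20\%$ when a threshold is imposed and less than $11.8\%$ when the stopping time is optimized. Some restriction on an imposed stopping time is necessary: with long exponential vacations the saving tends to $100\%$.

The main step is a comparison of an arbitrary policy with a deterministic lot-sizing problem. It requires no knowledge of the optimal stopping time. Section \ref{sec: model} describes the model and gives the overshoot inequalities on which this comparison rests. The bounds are proved, in two phases, in Section \ref{sec: optimization}. Section \ref{sec: examples} shows by means of two $M/G/1$ examples that they are sharp. Section \ref{sec: other} treats $N$-policies, $T$-policies and exponential vacations.

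\subsection{Related literature}
The closest work is \cite{jk2019}, from which we take the model and the formula for the cost. In that paper the stopping time is given, and the optimal cost is not compared with the cost of the best constant rate. For a server with a single rate, switching on according to the number of customers, the workload or a clock goes back to \cite{yadin1963}, \cite{balachandran1973} and \cite{heyman1977}, respectively, and \cite{feinberg2002} proves the optimality of workload thresholds in the $M/G/1$ queue.

Static and dynamic controls have been compared in other queueing models. \cite{dimitrakopoulos2012} studies the benefit of a flexible service rate in an $M/M/1$ queue with admission control. \cite{andrew2010} shows that a static speed during busy periods is nearly optimal for the sum of response time and energy, and \cite{bergquist2023} gives universal guarantees for static prices in $M/M/c$ queues. In these papers the control may be revised at any time and there is no decision of when to start a busy period. In inventory theory, \cite{axsater1996} bounds the loss from using the deterministic lot size when demand is random. To the best of our knowledge, no bound of this kind has been given for the present model.

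Two of the devices used below are classical. Subadditivity of mean first passage times, combined with integration over the level, is taken from Lorden \cite{lorden1970}. Turning a ratio criterion into a linear one is standard in fractional programming \cite{dinkelbach1967}.

\section{Model setup}\label{sec: model}
Let $J=(J_t)_{t\geq0}$ be a subordinator, started at zero, with respect to a filtration $(\mathcal{F}_t)_{t\geq0}$ which satisfies the usual conditions and may carry additional randomness. Write $Ee^{-\alpha J_t}=e^{-\eta(\alpha)t}$, where $\eta(\alpha)=c\alpha+\int_{(0,\infty)}(1-e^{-\alpha y})\nu(\dd y)$. Throughout, it is assumed that
\begin{equation*}
\rho\equiv EJ_1\in(0,\infty)\ \ ,\ \ \mu\equiv\frac{1}{2\rho}\int_{(0,\infty)}y^2\nu(\dd y)\in(0,\infty)\,.
\end{equation*}
In particular, $\text{Var}(J_t)=2\mu\rho t$. Every stopping time $\tau$ with a finite mean satisfies Wald's identities
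\begin{equation}\label{eq: wald}
EJ_\tau=\rho E\tau\ \ ,\ \ EJ_\tau^2=2\rho E\int_0^\tau J_t\dd t+2\mu\rho E\tau\,.
\end{equation}
To see this, stop the martingales $J_t-\rho t$ and $J_t^2-2\rho\int_0^tJ_s\dd s-2\mu\rho t$ at $\tau\wedge t$ and apply monotone convergence to each term. The remaining ingredients are as follows:
\begin{enumerate}
\item A \emph{rule} is a stopping time $\tau$ such that $E\tau<\infty$, $V\equiv J_\tau>0$ a.s.\ and $EV^2<\infty$. It is the length of the off period.
\item A maximal rate $r\in(\rho,\infty)$ is given. A \emph{rate} is an $\mathcal{F}_\tau$-measurable random variable $R$ with values in $(\rho,r]$ such that $E\frac{V}{R-\rho}<\infty$. After time $\tau$ the workload equals $J_t-R(t-\tau)$. When it reaches zero, an independent copy of the cycle begins.
\item Each unit of workload costs $h>0$ per unit of time, and each cycle costs $K>0$.
\item Each unit of work which is processed at rate $s$ costs $d(s)$, where $d:(\rho,r]\to[0,\infty)$ is a Borel function. That is, running at rate $s$ costs $sd(s)$ per unit of time.
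\end{enumerate}
In \cite{jk2019} the function $d$ is constant. A nonincreasing $d$ also allows for economies of scale, such as a fixed running cost during on periods.

Given $\mathcal{F}_\tau$, the on period has mean length $\frac{V}{R-\rho}$ and the area under the workload during this period has mean $\frac{V^2}{2(R-\rho)}+\frac{\mu\rho V}{(R-\rho)^2}$ (see Corollary 1 and Equation (12) of \cite{jk2019}). Hence the steady-state cost is
\begin{equation}\label{eq: cost}
\frac{K+hE\int_0^\tau J_t\dd t+hE\left[\frac{V^2}{2(R-\rho)}+\frac{\mu\rho V}{(R-\rho)^2}\right]+E\frac{Rd(R)V}{R-\rho}}{E\tau+E\frac{V}{R-\rho}}\,.
\end{equation}
Let $\Cr(\tau)$ be the infimum of \eqref{eq: cost} over all rates and let $\Cc(\tau)$ be its infimum over constant rates. The infima of these two quantities over all rules are denoted by $\Cr$ and $\Cc$.

Put $\ell=\rho/r$ and $q=1-\ell$. Neither $\ell$ nor a ratio of costs depends on the units of work, time and money. Therefore, in all computations we choose these units so that
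\begin{equation}\label{eq: units}
\mu=q\ \ ,\ \ \rho=1\ \ ,\ \ h=1\,.
\end{equation}
A rate will be represented by $X=qR/(R-1)$. This is a decreasing bijection from $(1,r]$ onto $[1,\infty)$, so $X=1$ means full speed. Let $k=qK$ and, for $x\geq1$, define
\begin{align*}
&f_0(x)=x-2q+\frac{q}{x}\ \ ,\ \ g_0(x)=x-q\ \ ,\ \ p(x)=d\left(\frac{x}{x-q}\right)\,,\\
&f(x)=f_0(x)+p(x)\ \ ,\ \ g(x)=g_0(x)+p(x)\,.
\end{align*}
Observe that $f_0(x)\geq f_0(1)=g_0(1)=\ell$, and that $p$ is nondecreasing when $d$ is nonincreasing. By \eqref{eq: wald},
\begin{equation}\label{eq: wald2}
E\tau=EV\ \ ,\ \ E\int_0^\tau J_t\dd t=\frac{EV^2}{2}-qEV\,.
\end{equation}
Inserting this and $\frac{1}{R-1}=\frac{X}{q}-1$ into \eqref{eq: cost}, the cost becomes
\begin{equation}\label{eq: C1}
C(\tau,X)=\frac{k-qEV+E\left[VX\left(\frac{V}{2}+f(X)\right)\right]}{E(VX)}\,.
\end{equation}
It is convenient to have a second form of \eqref{eq: C1}. Let $\hP$ be the probability measure with density $V/EV$ with respect to $P$, let $\hE$ be its expectation, and denote
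\begin{equation*}
\kappa=\frac{k}{EV}\ \ ,\ \ z=\frac{E\int_0^\tau J_t\dd t}{E\tau}=\frac{\hE V}{2}-q\,.
\end{equation*}
Then
\begin{equation}\label{eq: C2}
C(\tau,X)=\frac{\kappa+z+\hE\left[(X-1)\frac{V}{2}+Xf(X)\right]}{\hE X}
\end{equation}
and, in particular, for a constant $u\geq1$,
\begin{equation}\label{eq: C3}
C(\tau,u)=z+\frac{\kappa}{u}+g(u)\,.
\end{equation}

\begin{remark}\label{remark: d}
\normalfont By \eqref{eq: C1}, adding a constant $d_0$ to $d(\cdot)$ adds $\rho d_0$ to the cost of every policy. This reflects the fact that all the input is eventually processed. In particular, a constant $d$ has no effect on the optimal policy. When $d$ is nonincreasing, the amount $\rho d(r)$ cannot be avoided, and we compare costs after it has been subtracted. This makes the bounds stronger.
\end{remark}

For $y\geq0$, let $\tau_y=\inf\{t\geq0;J_t>y\}$. Since $P(\tau_y>t)\leq e^{y-\eta(1)t}$, it has a finite mean, and \eqref{eq: wald} gives $EJ_{\tau_y}^2<\infty$. Thus $\tau_D$ is a rule for every $D>0$, and also for $D=0$ when $J$ is a compound Poisson process. We call these \emph{threshold rules}. The mean overshoot and its integral are denoted by
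\begin{equation*}
m(y)=E\left(J_{\tau_y}-y\right)=E\tau_y-y\ \ ,\ \ M(y)=\int_0^ym(s)\dd s\,.
\end{equation*}

\begin{theorem}\label{thm: overshoot}
Under \eqref{eq: units}, the following hold.
\begin{enumerate}
\item[(i)] $M(y)$ is nondecreasing and $M(y)/y^2$ is nonincreasing on $(0,\infty)$.
\item[(ii)] For every $y\geq0$,
\begin{equation*}
E\int_0^{\tau_y}J_t\dd t=yE\tau_y-\frac{y^2}{2}-M(y)\leq\frac{y}{2}E\tau_y\,.
\end{equation*}
\item[(iii)] For every rule $\tau$ and every $y\geq0$,
\begin{equation*}
2qEV\leq E\left[(V-y)^+\right]^2+2M(y)\,.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
Since $J_{\tau_y}\geq y$, the function $m$ is nonnegative, and the strong Markov property gives $E\tau_{y+s}\leq E\tau_y+E\tau_s$. Hence $m$ is subadditive and
\begin{equation}\label{eq: subadditive}
ym(y)\leq\int_0^y\left[m(s)+m(y-s)\right]\dd s=2M(y)\,.
\end{equation}
The function $M(y)/y^2$ is locally absolutely continuous with density $[ym(y)-2M(y)]/y^3$, which proves (i).

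The time which $J$ spends above $s$ during $[0,\tau]$ is $\tau-\tau\wedge\tau_s$. Therefore
\begin{equation}\label{eq: layers}
E\int_0^\tau J_t\dd t=\int_0^\infty E\left(\tau-\tau\wedge\tau_s\right)\dd s\,.
\end{equation}
With $\tau=\tau_y$ this is the equality in (ii). The inequality in (ii) is a rearrangement of \eqref{eq: subadditive}.

For (iii), notice that
\begin{equation*}
V-J_{\tau\wedge\tau_s}\geq(V-s)^+-\left(J_{\tau_s}-s\right)\,.
\end{equation*}
Indeed, the two sides are equal on $\{\tau\geq\tau_s\}$, while on $\{\tau<\tau_s\}$ the left side vanishes and $V\leq s$. By \eqref{eq: wald}, it follows that $E(\tau-\tau\wedge\tau_s)\geq E(V-s)^+-m(s)$. Use this in \eqref{eq: layers} for $s\leq y$ and drop the rest of the integral to obtain
\begin{equation*}
E\int_0^\tau J_t\dd t\geq\frac{EV^2}{2}-\frac{E\left[(V-y)^+\right]^2}{2}-M(y)\,.
\end{equation*}
In view of \eqref{eq: wald2}, this is (iii).
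\end{proof}

\section{Optimization}\label{sec: optimization}
Recall the numbers $\theta_j$ which are defined by \eqref{eq: theta}. They satisfy
\begin{equation*}
\theta_0=\frac{1}{2}+\frac{1}{2\sqrt{\ell}}\ \ ,\ \ \theta_1=\frac{1}{2}+\frac{3}{2\left(1+\sqrt{1+3\ell}\right)}<\frac{5}{4}\ \ ,\ \ \theta_2<\frac{1+\sqrt{65}}{8}\,,
\end{equation*}
where the two upper bounds are the limits as $\ell\downarrow0$. The following is the main result.

\begin{theorem}\label{thm: main}
Let $\ell\in(0,1)$ and let $\tau_D$ be any threshold rule.
\begin{enumerate}
\item[(a)] If $d$ is nonincreasing, then
\begin{align}
\Cc-\rho d(r)&\leq\theta_2\left[\Cr-\rho d(r)\right]\,,\label{eq: main2}\\
\Cc(\tau_D)-\rho d(r)&\leq\theta_1\left[\Cr(\tau_D)-\rho d(r)\right]\,.\label{eq: main1}
\end{align}
In particular, $\Cc\leq\theta_2\Cr$ and $\Cc(\tau_D)\leq\theta_1\Cr(\tau_D)$.
\item[(b)] For every nonnegative Borel function $d$,
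\begin{equation}\label{eq: main0}
\Cc\leq\theta_0\Cr\ \ ,\ \ \Cc(\tau_D)\leq\theta_0\Cr(\tau_D)\,.
\end{equation}
\item[(c)] For every $\ell$, none of these factors can be replaced by a smaller number which depends only on $\ell$. This remains so for compound Poisson inputs with two jump sizes, with $d\equiv0$ in (a) and with a convex nondecreasing $s\mapsto sd(s)$ in (b).
\end{enumerate}
\end{theorem}

Part (c) is the subject of Section \ref{sec: examples}. Parts (a) and (b) are proved in two phases.

\subsection*{Phase I}
The first phase replaces the distribution of the input and the given policy by a single number $S$. No monotonicity of $d$ is needed here.

\begin{theorem}\label{thm: phase I}
Let $\tau$ be a rule and let $X$ be a rate such that $C\equiv C(\tau,X)<\infty$.
\begin{enumerate}
\item[(i)] If $\tau$ is a threshold rule, then there exists $S\in(0,\infty)$ such that
\begin{equation*}
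C=z+\inf_{x\geq1}\left\{\frac{S}{x}+f(x)\right\}\ \ ,\ \ C(\tau,u)\leq z+\frac{S}{u}+g(u)\ \ ,\ \ \forall u\geq1\,.
\end{equation*}
\item[(ii)] For an arbitrary rule $\tau$, there exists $S\in(0,\infty)$ such that
\begin{equation*}
C=\inf_{x\geq1}\left\{\sqrt{\frac{S}{x}}+f(x)\right\}\ \ ,\ \ C\left(\tau_{\sqrt{S/u}},u\right)\leq\sqrt{\frac{S}{u}}+g(u)\ \ ,\ \ \forall u\geq1\,.
\end{equation*}
\end{enumerate}
\end{theorem}

We note that $\sqrt{S/x}$ has the form of the optimal cost in the economic order quantity model. The point of the theorem is that the same $S$ serves both operators. All that is left of the advantage of a random rate is the difference $g(x)-f(x)=q(1-1/x)$.

\medskip
\begin{proof}
We begin with an elementary observation. Let $j\in\{1,2\}$, $a\in\mathbb{R}$ and
\begin{equation}\label{eq: S}
S=\sup_{x\geq1}x\left[\left(a-f(x)\right)^+\right]^j\,.
\end{equation}
This supremum is finite because $f(x)\geq(x-2)^+$. If $S>0$, then
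\begin{equation}\label{eq: inversion}
a=\inf_{x\geq1}\left\{(S/x)^{1/j}+f(x)\right\}\,.
\end{equation}
Indeed, by \eqref{eq: S} the expression in braces is at least $a$ for every $x$. Conversely, take $x_n$ such that $0<S_n\equiv x_n[(a-f(x_n))^+]^j\to S$. At $x_n$ this expression exceeds $a$ by $(S^{1/j}-S_n^{1/j})x_n^{-1/j}$, which tends to zero.

If $\tau=\tau_D$, then Theorem \ref{thm: overshoot}(ii) gives $z\leq D/2\leq V/2$. Since $X\geq1$, it follows from \eqref{eq: C2} that
\begin{equation*}
\kappa=\hE\left[X\left(C-f(X)\right)\right]-z-\hE\left[(X-1)\frac{V}{2}\right]\leq\hE\left[X\left(C-z-f(X)\right)\right]\,.
\end{equation*}
Thus $0<\kappa\leq S$, where $S$ is given by \eqref{eq: S} with $j=1$ and $a=C-z$. Now (i) follows from \eqref{eq: inversion} and \eqref{eq: C3}.

To prove (ii), let $S$ be given by \eqref{eq: S} with $j=2$ and $a=C$, and denote
\begin{equation*}
A=\sup_{x\geq1}\left(C-f(x)\right)^+\ \ ,\ \ Y=\left(C-f(X)\right)^+\,.
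\end{equation*}
Then $A^2\leq S$ and $XY^2\leq S$. In addition, $X\geq1$ and $Y\leq A$ imply that $X(V-Y)^2\geq[(V-A)^+]^2$. Since $C<\infty$, all terms in \eqref{eq: C1} are integrable, and hence
\begin{align}
2k&=E\left[VX\left(2\left(C-f(X)\right)-V\right)\right]+2qEV\nonumber\\
&\leq E\left(XY^2\right)-E\left[X(V-Y)^2\right]+2qEV\label{eq: key}\\
&\leq S-E\left[(V-A)^+\right]^2+2qEV\leq S+2M(A)\,,\nonumber
\end{align}
where the last step is Theorem \ref{thm: overshoot}(iii). If $S$ were zero, then so would be $A$, in contradiction to $k>0$. Therefore \eqref{eq: inversion} applies and gives the formula for $C$.

Finally, fix $u\geq1$ and let $D=\sqrt{S/u}$. We claim that $M(A)\leq uM(D)$. If $A\leq D$, this is due to the monotonicity of $M$. If $A>D$, then Theorem \ref{thm: overshoot}(i) gives
\begin{equation*}
M(A)\leq\frac{A^2}{D^2}M(D)\leq\frac{S}{D^2}M(D)=uM(D)\,.
\end{equation*}
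Together with \eqref{eq: key} and Theorem \ref{thm: overshoot}(ii), the claim implies that
\begin{equation*}
\frac{k}{u}\leq\frac{D^2}{2}+M(D)=DE\tau_D-E\int_0^{\tau_D}J_t\dd t\,.
\end{equation*}
Dividing by $E\tau_D$ and applying \eqref{eq: C3} to the rule $\tau_D$, we get $C(\tau_D,u)\leq D+g(u)$, as required.
\end{proof}

\subsection*{Phase II}
The second phase is deterministic. For $j=0,1,2$, denote
\begin{equation*}
x_j=\frac{2\theta_j}{2\theta_j-1}\,.
\end{equation*}
Equation \eqref{eq: theta} may be written as $4\theta(\theta-\theta^{-j})=q(2\theta-1)^2$. Thus, comparing the coefficients of $x$, $1$ and $1/x$ shows that
\begin{equation}\label{eq: square}
\theta_jf_0(x)-\left(\theta_j^{-j}x-q\right)=\frac{q\theta_j}{x}\left(1-\frac{x}{x_j}\right)^2\ \ ,\ \ \forall x\geq1\,.
\end{equation}

\begin{theorem}\label{thm: phase II}
For every $x\geq1$, $g(x)\leq\theta_0f(x)$. If, in addition, $p$ is nondecreasing, $j\in\{1,2\}$, $S>0$ and $u=\max\{1,\theta_j^{-j}x\}$, then
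\begin{equation}\label{eq: phase II}
(S/u)^{1/j}+g(u)\leq\theta_j\left[(S/x)^{1/j}+f(x)\right]\,.
\end{equation}
When $p\equiv0$ and $x=x_j$, we have $u=\theta_j^{-j}x_j$ and \eqref{eq: phase II} is an equality.
\end{theorem}

\begin{proof}
The first statement follows from \eqref{eq: square} with $j=0$ and from $p\geq0$. For \eqref{eq: phase II} we compare term by term. Since $u\geq\theta_j^{-j}x$, we have $(S/u)^{1/j}\leq\theta_j(S/x)^{1/j}$. Since $u\leq x$, we have $p(u)\leq\theta_jp(x)$. The inequality $g_0(u)\leq\theta_jf_0(x)$ follows from \eqref{eq: square} when $u=\theta_j^{-j}x$, and from $g_0(1)\leq f_0(x)$ when $u=1$.

For $j=1,2$ we have $\theta_j<5/4$, so that $\theta_j^{j-1}(2\theta_j-1)<15/8$. Hence $\theta_j^{-j}x_j>1$, and the last statement follows from \eqref{eq: square}.
\end{proof}

Parts (a) and (b) of Theorem \ref{thm: main} are now immediate. For (a), Remark \ref{remark: d} allows us to replace $d$ by $d-d(r)$, which is still nonnegative and nonincreasing. Given any policy with a finite cost $C$, Theorem \ref{thm: phase I}(ii) and \eqref{eq: phase II} with $j=2$ yield
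\begin{equation*}
\Cc\leq\inf_{u\geq1}\left\{\sqrt{S/u}+g(u)\right\}\leq\theta_2\inf_{x\geq1}\left\{\sqrt{S/x}+f(x)\right\}=\theta_2C\,.
\end{equation*}
If the policy uses the rule $\tau_D$, then Theorem \ref{thm: phase I}(i) and \eqref{eq: phase II} with $j=1$ yield $\Cc(\tau_D)\leq z+\theta_1(C-z)\leq\theta_1C$. Taking infima over the policies gives \eqref{eq: main2} and \eqref{eq: main1}. Part (b) is obtained in the same way, with $u=x$ and $g\leq\theta_0f$ in place of \eqref{eq: phase II}.

\begin{remark}
\normalfont The constant $u$ which replaces $x$ always belongs to $[1,x]$. Therefore, (a) and (b) also hold when all rates are confined to an interval $[r_{\min},r]$ with $r_{\min}>\rho$, as in Remark 1 of \cite{jk2019}. One only has to restrict $x$ and $u$ to the corresponding interval throughout.
\end{remark}

\section{Two queueing examples}\label{sec: examples}
This section proves Theorem \ref{thm: main}(c). Fix $\ell\in(0,1)$, $r=1/\ell$ and $h=1$. Both examples are based on a sequence of $M/G/1$ systems. In the $n$th system, small jobs of size $1/n$ arrive at rate $(1-\varepsilon_n)n$ and large jobs of size $n$ arrive at rate $\varepsilon_n/n$, where
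\begin{equation*}
\varepsilon_n=\frac{2qn-1}{n^2-1}
\end{equation*}
and $n$ is so large that $\varepsilon_n\in(0,1)$. Then $\rho=1$ and $2\mu=(1-\varepsilon_n)/n+\varepsilon_nn=2q$, so \eqref{eq: units} holds. As $n\to\infty$, the large jobs bring a vanishing fraction of the work and almost all of the variance. The random rates below run at full speed if a large job is present and at one fixed lower speed otherwise.

The following consequence of \eqref{eq: C2} will be used more than once. Fix $x\geq1$ and $p$, and let $X=x$ on $\{V\leq1\}$ and $X=1$ on $\{V>1\}$. If, along a sequence of systems, $z\to0$, $\kappa\to\kappa_\infty$ and $V\to0$ in $\hP$-probability, then bounded convergence gives
\begin{equation}\label{eq: limit}
C(\tau,X)\longrightarrow\frac{\kappa_\infty}{x}+f(x)\,.
\end{equation}
For the rule $\tau_0$ in the $n$th system, $z=0$ and $\hP(V=1/n)=1-\varepsilon_n$. Moreover, any positive value of $\kappa$ can be obtained by a choice of $K$.

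\subsubsection*{Example 1:}
Let $d\equiv0$, so that $f=f_0$ and $g=g_0$. First, suppose that service starts upon the first arrival, i.e., the rule is $\tau_0$. Let $x=x_1$ and $u=x_1/\theta_1$, and choose $K$ such that $\kappa=u^2$. The function $w\mapsto\kappa/w+g(w)$ is minimized at $u$. Thus, by \eqref{eq: C3} and the case of equality in Theorem \ref{thm: phase II},
\begin{equation*}
\Cc(\tau_0)=\frac{\kappa}{u}+g(u)=\theta_1\left[\frac{\kappa}{x}+f(x)\right]\,.
\end{equation*}
By \eqref{eq: limit}, $\limsup_n\Cr(\tau_0)\leq\kappa/x+f(x)$. Hence $\theta_1$ cannot be lowered.

Next, suppose that the rule is optimized as well. Let $x=x_2$, $u=x_2/\theta_2^2$ and $S=4u^3$, and choose $K$ such that $2k=S$. Denote by $L_y$ the event that a large job arrives during $[0,\tau_y]$. Wald's identity for the number of large jobs gives $P(L_y)\leq\varepsilon_nE\tau_y/n$. The overshoot of the level $y$ is at most $n$ on $L_y$ and at most $1/n$ otherwise. Therefore $m(y)\leq1/n+\varepsilon_nE\tau_y$, and so
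\begin{equation}\label{eq: passage}
y\leq E\tau_y\leq\frac{y+1/n}{1-\varepsilon_n}\ \ ,\ \ \forall y\geq0\,.
\end{equation}

Consider the rule $\tau_D$ with $D=\sqrt{S/x}$, and let $X=1$ on $L_D$ and $X=x$ otherwise. Then $\kappa\to k/D$ by \eqref{eq: passage}, and $z\leq D/2$ by Theorem \ref{thm: overshoot}(ii). In addition, $V\leq D+1/n$ outside $L_D$, and $\hP(L_D)\leq(D+n)\varepsilon_n/n\to0$. Inserting these facts into \eqref{eq: C2} gives
\begin{equation}\label{eq: upper}
\limsup_{n\to\infty}\Cr\leq\frac{k}{xD}+\frac{D}{2}+f(x)=\sqrt{S/x}+f(x)\,.
\end{equation}

On the other hand, take any rule $\tau$ and any constant $w\geq1$, and put $y=z+\kappa/w$. By \eqref{eq: passage},
\begin{equation*}
\frac{k}{w}=E\int_0^\tau(y-J_t)\dd t\leq E\int_0^\infty(y-J_t)^+\dd t=\int_0^yE\tau_s\dd s\leq\frac{(y+1/n)^2}{2(1-\varepsilon_n)}\,.
\end{equation*}
Since $C(\tau,w)=y+g(w)$, it follows that
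\begin{equation*}
C(\tau,w)\geq\sqrt{1-\varepsilon_n}\left[\sqrt{S/w}+g(w)\right]-\frac{1}{n}\,.
\end{equation*}
The expression in brackets is convex in $w$ and its derivative vanishes at $w=u$. Thus, by the case of equality in Theorem \ref{thm: phase II},
\begin{equation*}
\liminf_{n\to\infty}\Cc\geq\sqrt{S/u}+g(u)=\theta_2\left[\sqrt{S/x}+f(x)\right]\,.
\end{equation*}
Together with \eqref{eq: upper}, this shows that $\theta_2$ cannot be lowered.

\subsubsection*{Example 2:}
Now suppose that capacity is free up to some rate and is charged linearly beyond it. Specifically, let $x=x_0$, $s_0=x/(x-q)$ and
\begin{equation*}
sd(s)=\frac{x^2}{qs_0}(s-s_0)^+\ \ ,\ \ \text{so that}\ \ p(w)=x^2\left(\frac{1}{w}-\frac{1}{x}\right)^+\,.
\end{equation*}
For $w\geq x$ we have $g(w)=w-q\geq x-q$, and for $w\leq x$ we have $g(w)=w+x^2/w-x-q\geq x-q$. By \eqref{eq: square} and $p(x)=0$, $x-q=\theta_0f(x)$. Hence \eqref{eq: C3} implies that
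\begin{equation*}
\Cc(\tau_0)\geq\Cc\geq\theta_0f(x)\,.
\end{equation*}
Choose $K$ in the $n$th system such that the rule $\tau_0$ has $\kappa=1/n$. Then \eqref{eq: limit} gives
\begin{equation*}
\limsup_{n\to\infty}\Cr\leq\limsup_{n\to\infty}\Cr(\tau_0)\leq f(x)\,.
\end{equation*}
Therefore both inequalities in \eqref{eq: main0} are sharp, and the proof of Theorem \ref{thm: main} is complete.

\section{Optimization with other switch-on rules}\label{sec: other}
Up to this point, an imposed rule was a workload threshold. We now turn to rules which count customers or watch a clock. The \emph{$N$-policy}, for a compound Poisson input, switches on at the $N$th arrival. The \emph{$T$-policy} switches on at the first of the epochs $T,2T,\ldots$ at which the system is not empty. In this section $d$ is constant, as in \cite{jk2019}. By Remark \ref{remark: d}, we may take $d=0$ in the proofs.

Fix a rule $\tau$. Since $xf_0(x)=\ell+2\ell(x-1)+(x-1)^2$, Equation \eqref{eq: C2} says that a finite cost $C=C(\tau,X)$ is the unique solution of
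\begin{equation*}
\kappa+z+\ell=C+\hE\left[(X-1)\left(C-2\ell-\frac{V}{2}\right)-(X-1)^2\right]\,.
\end{equation*}
The integrand is maximized by $X=1+\frac{1}{2}(C-2\ell-\frac{V}{2})^+$. Consequently, $\Cr(\tau)$ is the unique solution $C$ of
\begin{equation}\label{eq: root}
\kappa+z+\ell=C+\frac{1}{4}\hE\left[\left(C-2\ell-\frac{V}{2}\right)^+\right]^2\,.
\end{equation}
Indeed, the right side of \eqref{eq: root} is continuous and increases strictly from $0$ to infinity on $[0,\infty)$. So no rate costs less than the solution, and the bounded maximizer which corresponds to the solution attains it. This maximizer is the optimal rate of \cite{jk2019}, written in the present variables.

\begin{theorem}\label{thm: NT}
Assume that $d$ is constant and that $\tau$ is an $N$-policy or a $T$-policy. Then
\begin{equation*}
\Cc(\tau)-\rho d\leq\frac{5-\ell}{4}\left[\Cr(\tau)-\rho d\right]\,.
\end{equation*}
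For each fixed $N\geq1$, and for the class of $T$-policies, no factor smaller than $\theta_1(\ell)$ is valid for all systems with load $\ell$. Hence, in each of these cases, $5/4$ is the smallest factor which is valid for all loads.
\end{theorem}

Unlike Theorem \ref{thm: main}, this does not identify the best factor for each $\ell$. It only places it between $\theta_1(\ell)$ and $(5-\ell)/4=1+q/4$.

\medskip
\begin{proof}
We first show that under $\hP$, $V$ is distributed like $2H+B^*$, where $H$ and $B^*$ are independent and nonnegative and
\begin{equation}\label{eq: H}
EB^*=2q\ \ ,\ \ EH=z\ \ ,\ \ \text{Var}(H)\leq qz\,.
\end{equation}
For the $N$-policy, $V=B_1+\dots+B_N$, where the service demands $B_i$ are i.i.d.\ with $EB_1^2=2qEB_1$. By symmetry, we may take $2H=B_1+\dots+B_{N-1}$ and let $B^*$ be a size-biased service demand. Then $\text{Var}(H)\leq(N-1)EB_1^2/4=qEH$. For the $T$-policy, $V$ is distributed like $J_T$ given $J_T>0$, so that
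\begin{equation*}
\hE e^{-\alpha V}=\frac{E\left(J_Te^{-\alpha J_T}\right)}{T}=e^{-\eta(\alpha)T}\eta'(\alpha)\,.
\end{equation*}
Here $2H$ is distributed like $J_T$, the distribution of $B^*$ is $c\delta_0(\dd y)+y\nu(\dd y)$, and $\text{Var}(H)=qT/2=qEH$. In both cases $EB^*=2q$, and therefore $z=\hE V/2-q=EH$.

Let $C=\Cr(\tau)$ and $b=C-2\ell$. By \eqref{eq: root},
\begin{equation}\label{eq: H bound}
\kappa+z+\ell\leq C+\frac{1}{4}E\left[(b-H)^+\right]^2\,.
\end{equation}
Suppose first that $b\leq z$. If $b\leq0$, then the expectation in \eqref{eq: H bound} vanishes. Otherwise, $(b-H)^+\leq\frac{b}{z}(z-H)^+$, and by \eqref{eq: H} the expectation is at most $qb^2/z\leq qC$. In either case
\begin{equation*}
C(\tau,1)=\kappa+z+\ell\leq\left(1+\frac{q}{4}\right)C\,.
\end{equation*}

Suppose now that $b>z$. Then the expectation in \eqref{eq: H bound} is at most $(b-z)^2+qz$. Put $x=1+(b-z)/2$ and
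\begin{equation*}
S=x\left(C-z-f(x)\right)=C-z-\ell+\frac{(b-z)^2}{4}>0\,.
\end{equation*}
By \eqref{eq: H bound}, $\kappa\leq S+qz/4$. Thus, with $u=\max\{1,x/\theta_1\}$, \eqref{eq: C3} and \eqref{eq: phase II} give
\begin{equation*}
C(\tau,u)\leq\left(1+\frac{q}{4}\right)z+\frac{S}{u}+g(u)\leq\left(1+\frac{q}{4}\right)z+\theta_1(C-z)\,.
\end{equation*}
By \eqref{eq: theta}, $4(\theta_1-1)\leq1-\ell=q$, and the upper bound follows.

For the lower bound, take the systems of Section \ref{sec: examples} with $N$ fixed or with $T=1/n$. Then $z=EH\to0$ and $P(B^*=1/n)=1-\varepsilon_n$, so that $V\to0$ in $\hP$-probability. Hence \eqref{eq: limit} applies. With $x$, $u$ and $\kappa$ as in the first part of Example 1, we get $\limsup_n\Cr(\tau)\leq\kappa/x+f(x)$, while $\Cc(\tau)=z+\theta_1[\kappa/x+f(x)]$. Since $\theta_1\to5/4$ as $\ell\downarrow0$, the result follows.
\end{proof}

\subsection{When the vacations are exponential}
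Replace the deterministic clock of the $T$-policy by a Poisson process with mean spacing $T$ which is independent of $J$. Let $\sigma_T$ be the first point of this process at which the system is not empty, and enlarge the filtration accordingly. This is the usual model with multiple exponential vacations. Here the ratio of the costs has no bound which is uniform in $T$, whatever the input.

\begin{theorem}\label{thm: exponential}
Fix $J$, $r$, $h$, $K$ and a constant $d$. Then, as $T\to\infty$,
\begin{equation*}
\Cc(\sigma_T)\sim h\rho T\ \ ,\ \ \Cr(\sigma_T)\sim h\left(\frac{12\mu}{1-\ell}\right)^{1/4}(\rho T)^{3/4}\,.
\end{equation*}
\end{theorem}

The reason is that a vacation occasionally ends with little work in the system. The operator then picks a rate close to $\rho$, and so postpones the next vacation for a long time.

\medskip
\begin{proof}
Let $\xi$ be exponential with mean $T$ and independent of $J$. Then $V$ is distributed like $J_\xi$ given $J_\xi>0$. Since $EJ_\xi=T$ and $EJ_\xi^2=2T^2+2qT$, we have $z=T$ and $\kappa\leq k/T$. By \eqref{eq: C3}, $T\leq\Cc(\sigma_T)\leq T+\kappa+\ell$, so that $\Cc(\sigma_T)\sim T$.

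Fix $\gamma>0$ and let $C=\gamma T^{3/4}$, $b=C-2\ell$ and $\varphi(v)=v[(1-v/2)^+]^2$. For $T$ so large that $b\geq1$,
\begin{equation*}
\hE\left[\left(b-\frac{V}{2}\right)^+\right]^2=\frac{b^3}{T}E\varphi\left(\frac{J_\xi}{b}\right)=\frac{b^4}{T^2}\int_0^\infty e^{-bs/T}E\varphi\left(\frac{J_{bs}}{b}\right)\dd s\,.
\end{equation*}
As $T\to\infty$, we have $b\to\infty$ and $b/T\to0$. By the law of large numbers the integrand converges to $\varphi(s)$. Since $0\leq\varphi\leq1_{[0,2]}$, the integrand is at most
\begin{equation*}
P\left(J_{bs}\leq2b\right)\leq1\wedge e^{b(2-\eta(1)s)}\leq1\wedge e^{2-\eta(1)s}\,.
\end{equation*}
Thus, by dominated convergence, the integral tends to $\int_0^2\varphi(s)\dd s=1/3$. It follows that the right side of \eqref{eq: root}, evaluated at $\gamma T^{3/4}$ and divided by $T$, tends to $\gamma^4/12$. The left side divided by $T$ tends to $1$. Since the right side is increasing in $C$ and $\gamma$ is arbitrary, $\Cr(\sigma_T)\sim(12T^3)^{1/4}$.

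To return to the original units, replace $T$ by $q\rho T/\mu$ and multiply the costs by $h\mu/q$.
\end{proof}

\end{document}
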